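# PROBABILITIES AS WEIGHTED FREQUENCIES WHEN ORDER MATTERS

Claude

*Autonomous unpublished manuscript*

A predictor turns sequences of past cases into probabilities. Billot, Gilboa, Samet, and Schmeidler (2005) derive similarity-weighted averages from two axioms, invariance to the order of cases and concatenation, provided that the beliefs do not all lie on one line. We keep this proviso and drop invariance. Concatenation then holds if and only if beliefs are weighted averages in which the ratio between the weights of two consecutive cases is a positive function of these two cases. The function is otherwise arbitrary and is uniquely identified, even if beliefs are defined only for large databases. When finitely many types of cases are drawn i.i.d. with full support, such beliefs converge to a nonrandom limit exactly when invariance holds.

KEYWORDS: Case-based reasoning, concatenation, order effects, similarity, consistency.

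## 1. INTRODUCTION

AN ENGINEER IS CALLED TO A MACHINE that has broken down. Before opening it, she assigns probabilities to the possible faults, $\Omega=\{1,\dots,n\}$, using a log of earlier breakdowns. The log is a sequence of cases $D=(c_1,\dots,c_r)$, and its order may matter to her. For instance, whenever a fault differs from the preceding one, she may suspect that the machine has changed and discount everything that came before. Which ways of responding to order are coherent?

Billot, Gilboa, Samet, and Schmeidler (2005), henceforth BGSS, study a predictor who does not respond to order at all. This is their *invariance* axiom. Their other axiom, *concatenation*, says that the belief given one database followed by another lies between the beliefs given the two parts. If beliefs are not all collinear, the two axioms are equivalent to

$$p(D)=\frac{\sum_j s(c_j)\hat p(c_j)}{\sum_j s(c_j)},\tag{1}$$

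where $\hat p(c)$ is the belief suggested by case $c$ and $s(c)>0$ is its similarity to the current problem.

We remove invariance and put no assumption in its place. Under the same noncollinearity condition, concatenation by itself is equivalent to

$$p(D)=\frac{\sum_j w_j\,\hat p(c_j)}{\sum_j w_j},\qquad w_1=1,\quad w_{j+1}=w_j\,\rho(c_j,c_{j+1}),\tag{2}$$

for a unique positive function $\rho$ on ordered pairs of cases. Thus the predictor has a fixed rate of exchange between each case and its successor, but these rates need not come from a common scale.

Formula (1) is obtained when $\rho(c,d)=s(d)/s(c)$. Multiplying this ratio by a constant adds exponential discounting. The family (2) is much larger: with $m$ types of cases it has $m^2$ free parameters for the weights, against $m-1$ in (1). Our engineer, for example, may identify a case with its fault, let $\hat p(c)$ be the point mass at $c$, and use $\rho(c,d)=2$ for $c\ne d$ and $\rho(c,c)=1$.

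BGSS observe that a concern for recency can be reconciled with invariance by writing the date into the description of a case. The engineer's rule cannot be recovered in this way. Her odds on fault 3 against fault 1 are $4$ after the log $(1,2,3)$ and $2$ after $(1,3,2)$. If each dated case had a fixed weight, her odds after $(1,3,3)$ would be $4+2=6$. They are in fact $4$.

The characterization holds when beliefs are given only for databases above an arbitrary minimal size. We also treat a maximal size $N\ge5$, in which case (2) holds for all databases with fewer than $N$ cases. The number five cannot be lowered. Finally, the characterization supplies a reason for invariance. Suppose that finitely many types of cases are drawn i.i.d. with full support. If a noncollinear rule of the form (2) depends on order in any way, then two predictors who apply it to independent samples fail to reach agreement as the samples grow. Hence concatenation, together with convergence to a nonrandom limit under a single such distribution, already yields (1).

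Several authors have built on BGSS. Wang (2019) supplements their proof to cover distinct cases that induce the same belief. Eichberger and Guerdjikova (2010) adapt concatenation to sets of priors, and Bleile (2014a, 2014b) modifies the model to allow for caution and limited attention. Closest to our question is the work of Hamze Bajgiran and Owhadi (2021). They study averaging over disjoint unions of unordered sets, allowing zero weights under a richness condition. They also derive exponential discounting for dated signals from averaging and a stationarity axiom (their Proposition 1). There, each dated signal has a fixed weight, so the engineer's rule is excluded. For scalar predictions that are invariant to order, see Gilboa, Lieberman, and Schmeidler (2006) and Barczy and Páles (2024).

From BGSS we borrow the device of locating a belief at the intersection of two lines. Their proof begins by replacing each database with a vector of counts, which requires invariance. Ours works with the sequences themselves, and determines the belief given a database by placing it inside a slightly longer one.

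## 2. MODEL AND RESULTS

Fix a set of states $\Omega=\{1,\dots,n\}$, $n\ge3$, with simplex of probability vectors $\Delta(\Omega)$, and a nonempty set of cases $C$ of any cardinality. A *database* is a nonempty finite sequence $D$ of cases, and $|D|$ is its length. For $L\ge1$, let $C^*_L=\bigcup_{r\ge L}C^r$, and let $C^*=C^*_1$. We write $DE$ for $D$ followed by $E$, and $D^k$ for $k$ consecutive copies of $D$. A function into $\Delta(\Omega)$ is *noncollinear* if no line contains its range.

The two axioms of BGSS, for a function $p:C^*_L\to\Delta(\Omega)$, are as follows.

INVARIANCE: Reordering the cases of a database $D$ leaves $p(D)$ unchanged.

CONCATENATION: To any $D,E\in C^*_L$ there corresponds a $\lambda\in(0,1)$ with

$$p(DE)=\lambda p(D)+(1-\lambda)p(E).\tag{3}$$

The main result uses only the second.

**THEOREM 1:** *Let $L\ge1$. For $p:C^*_L\to\Delta(\Omega)$, the following statements are equivalent.*

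*(i) $p$ is noncollinear and satisfies Concatenation.*

*(ii) There are a noncollinear $\hat p:C\to\Delta(\Omega)$ and a function $\rho:C\times C\to\mathbb R_{++}$ such that (2) holds for every $D=(c_1,\dots,c_r)\in C^*_L$.*

*When they hold, both $\hat p$ and $\rho$ are unique.*

Different cases may induce the same belief. The theorem of BGSS is the special case described next.

**COROLLARY 2:** *For $p$ as in Theorem 1(i), the following statements are equivalent.*

*(a) $p$ satisfies Invariance.*

*(b) Moving the first case of a database to its end never changes $p$.*

*(c) There is $s:C\to\mathbb R_{++}$ with $\rho(c,d)=s(d)/s(c)$ for all $c,d$.*

*When they hold, $p$ is given by (1), and $s$ is unique up to a positive factor.*

An observer who elicits beliefs can present only databases of bounded length. The next result covers this situation. It also shows that the restriction $\lambda\in(0,1)$ is needed only for very short databases.

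**THEOREM 3:** *Let $N\in\{5,6,\dots\}\cup\{\infty\}$, and let $p$ be a noncollinear function from $\{D\in C^*:|D|\le N\}$ to $\Delta(\Omega)$. Suppose that, whenever $|DE|\le N$, equation (3) holds for some real $\lambda$, which can be taken in $(0,1)$ if $|DE|\le3$.*

*Then there is a unique pair $\hat p:C\to\Delta(\Omega)$, $\rho:C\times C\to\mathbb R_{++}$ such that (2) holds whenever $|D|<N$. The pair is determined by databases of at most three cases. Formula (2) also holds when $|D|=N$ and the beliefs $\hat p(c_1),\dots,\hat p(c_N)$ are not collinear.*

Both restrictions are necessary, even if $\lambda\in(0,1)$ throughout. Examples in the Appendix show that the theorem is false for $N=4$, and that (2) can fail at a database of length $N$ whose cases have collinear beliefs.

We now ask which of the rules (2) learn from data.

**THEOREM 4:** *Let $C$ be finite, and let $p:C^*_L\to\Delta(\Omega)$ be noncollinear and satisfy Concatenation. Let $c_1,c_2,\dots$ be i.i.d. with a distribution $\mu$ of full support on $C$, and put $D_r=(c_1,\dots,c_r)$. If $p$ satisfies Invariance, then almost surely*

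$$p(D_r)\to\frac{\sum_c\mu(c)s(c)\hat p(c)}{\sum_c\mu(c)s(c)}.$$

*If $p$ violates Invariance, then*

$$\liminf_{r\to\infty}\ \mathbb E\,\|p(D_r)-\mathbb E\,p(D_r)\|^2>0 .$$

The last expectation is half the mean squared distance between the beliefs given two independent samples. That it stays positive is not surprising when the weights have a trend, for then either the earliest or the latest cases dominate. The theorem also covers order effects that cancel on average. Even then, some single case tends to retain a nonvanishing share of the total weight.

**COROLLARY 5:** *Let $C=\Omega$, $n\ge3$, and let $p:C^*_L\to\Delta(\Omega)$ satisfy Concatenation. If $p(D_r)\to\mu$ in probability under i.i.d. sampling from every $\mu$ of full support, then $p(D)$ is the vector of empirical frequencies for every $D\in C^*_L$.*

### *Limitations*

Like BGSS, we do not characterize collinear beliefs, and Theorem 1 fails for them. Let $C=\{0,1\}$, identify a segment of beliefs with $[0,1]$, and let $p(D)$ be the square of the frequency of 1 in $D$. Concatenation holds. Since $p(0,1)=p(1,0)=1/4$, formula (2) would require $\rho(0,1)=1/3$ and $\rho(1,0)=3$. This gives $p(1,0,1)=2/5$, whereas the true value is $4/9$.

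Our weights are strictly positive, so rules that discard part of the database entirely are not covered. Theorem 4 concerns a finite set of cases and a stable environment. It is no argument against order effects when the process that generates the data changes, as the engineer suspects it does.

## APPENDIX: PROOFS

We prove Theorem 3 first and deduce Theorem 1 from it. Given $\hat p$ and $\rho$, let $q(D)$ denote the weighted average in (2), for any $D\in C^*$.

REMARK: The function $q$ satisfies Concatenation. Consequently, an affine set that contains two of $q(D)$, $q(E)$, and $q(DE)$ contains the third.

PROOF: Within $DE$, the cases of $D$ keep their weights, and those of $E$ have their weights multiplied by the positive number $w_{|D|+1}$. This gives (3) with $\lambda\in(0,1)$. Such an equation expresses each of the three points as an affine combination of the other two. *Q.E.D.*

We apply the Remark to lines and to single points.

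### *Proof of Theorem 3*

Necessarily $\hat p(c)=p(c)$. By induction on (3), $p(D)$ lies in the affine hull of the beliefs of the cases in $D$. In particular, $\hat p$ is noncollinear. Call $D$ *constant* if all its cases have the same belief, and *spanning* if their beliefs are not collinear.

**Step 1: Defining $\rho$.** If $\hat p(a)\ne\hat p(b)$, then $p(ab)$ lies strictly between these points. Hence exactly one $\rho(a,b)>0$ makes (2) true for $ab$.

If $\hat p(b)=\hat p(b')$, where possibly $b=b'$, choose a case $a$ with $\hat p(a)\ne\hat p(b)$. The point $p(abb')$ lies strictly between $p(ab)$ and $\hat p(b)$. It therefore equals $(\hat p(a)+t\hat p(b))/(1+t)$ for a unique $t>\rho(a,b)$. Formula (2) holds for $abb'$ exactly when

$$t=\rho(a,b)\big(1+\rho(b,b')\big),$$

and we let this equation define $\rho(b,b')>0$.

These values are forced by databases of length at most three, which proves uniqueness. Let $q$ be the resulting function. Call $D$ *good* if $|D|\le N$ and $p(D)=q(D)$. Constant databases of length at most $N$ are good, as are all databases of length at most two and the triples $abb'$ just chosen.

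**Step 2: Three Rules.** A *cut* $U|V$ of $D$ is a factorization $D=UV$ into two databases. The cut is good if both $U$ and $V$ are good.

CLAIM: *Let $|D|\le N$. Each of the following conditions implies that $D$ is good.*

*(R1) The points $q(U),q(V)$, taken over all good cuts $U|V$ of $D$, are not collinear.*

*(R2) $D$ is spanning and all its cuts are good.*

*(R3) The beliefs of the cases in $D$ lie on a line $\ell$, and there is a good $X$ with $q(X)\notin\ell$ such that $XD$ or $DX$ is good.*

PROOF: For a good cut $U|V$, the affine hull of $q(U)$ and $q(V)$ contains both $p(D)$ and $q(D)$. If $p(D)\neq q(D)$, this hull is the line through them, whichever good cut is used. This proves (R1).

For (R2), suppose that a line contains $q(U)$ and $q(V)$ for all cuts of $D=(c_1,\dots,c_r)$. It contains $\hat p(c_1)$ and $\hat p(c_r)$. By the Remark, applied to successive initial segments, it also contains $\hat p(c_2),\dots,\hat p(c_{r-1})$. This is impossible for a spanning $D$, so (R1) applies.

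For (R3), let $x=p(X)=q(X)$, and let $y$ be the common value of $p$ and $q$ at the good database $XD$ or $DX$. Both $p(D)$ and $q(D)$ lie on $\ell$, so the Remark gives $y\ne x$. By (3), both also lie on the line through $x$ and $y$. That line meets $\ell$ at most once. *Q.E.D.*

**Step 3: Induction on Length.** Let $3\le r<N$, and assume that all databases shorter than $r$ are good. By (R2), all spanning databases of length $r$ are good. It remains to treat a nonconstant $D=(c_1,\dots,c_r)$ whose beliefs lie on a line $\ell$.

*Step 3.1: Neither $c_1\cdots c_{r-1}$ nor $c_2\cdots c_r$ Is Constant.* Choose a case $x$ with $\hat p(x)\notin\ell$, and consider the following cuts of $xD$:

$$xc_1\cdots c_j\,|\,c_{j+1}\cdots c_r,\qquad 1\le j\le r-1.$$

Every part is shorter than $r$, except for $xc_1\cdots c_{r-1}$, which is spanning and has length $r$. So these cuts are good.

Suppose that the $q$-values of their parts lie on a line $\ell'$. Then $\ell'\ne\ell$, since $q(xc_1)\notin\ell$. All the points $q(c_{j+1}\cdots c_r)$ must therefore equal the single point of $\ell\cap\ell'$. By the Remark, $c_2\cdots c_r$ is constant, a contradiction. Thus $xD$ is good by (R1), and $D$ is good by (R3).

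In the remaining situation, $D$ is $aM$ or $Ma$, where $M$ is constant with belief $m$ and $a$ belongs to $C_m=\{a\in C:\hat p(a)\ne m\}$. For $a\in C_m$, let $\ell_a$ be the line through $m$ and $\hat p(a)$.

*Step 3.2: $r\ge4$.* Write $M=b_1\cdots b_{r-1}$. Given $a\in C_m$, noncollinearity provides $a'\in C_m$ with $\ell_{a'}\ne\ell_a$. The database $aMa'$ has the cuts

$$ab_1\,|\,b_2\cdots b_{r-1}a'\qquad\text{and}\qquad ab_1b_2\,|\,b_3\cdots b_{r-1}a'.$$

All four parts are shorter than $r$, so both cuts are good. By the Remark, $q(ab_1)$ and $q(ab_1b_2)$ are distinct points of $\ell_a$, and $q(b_2\cdots b_{r-1}a')\notin\ell_a$. Hence $aMa'$ is good by (R1). By (R3), so are $aM$ and $Ma'$. Exchanging $a$ and $a'$ shows that $Ma$ is good as well.

*Step 3.3: $r=3$.* Write $M=bb'$. We show that, for all $a,a'\in C_m$,

$$abb'\text{ is good}\iff bb'a'\text{ is good}.\tag{4}$$

Assume that $abb'$ is good.

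If $\ell_a\ne\ell_{a'}$, consider the good cuts $ab|b'a'$ and $abb'|a'$. The points $q(ab)$ and $q(abb')$ are distinct and lie on $\ell_a$, while $q(a')\notin\ell_a$. So $abb'a'$ is good by (R1), and (R3) with $X=a$ shows that $bb'a'$ is good.

If $\ell_a=\ell_{a'}$, choose a case $x$ with $\hat p(x)\notin\ell_a$. The spanning triple $xab$ is good. Hence all three cuts of $xabb'$ are good, and $xabb'$ is good by (R2). Now $xabb'a'$ has length $5\le N$ and has the good cuts

$$xab\,|\,b'a'\qquad\text{and}\qquad xabb'\,|\,a'.$$

The points $q(b'a')$ and $q(a')$ are distinct and lie on $\ell_a$, while $q(xab)\notin\ell_a$. So $xabb'a'$ is good by (R1), and (R3) with $X=xa$ shows that $bb'a'$ is good.

The Remark and the three rules are symmetric between left and right, so the mirror image of this argument gives the converse in (4). By Step 1, $abb'$ is good for at least one $a\in C_m$. By (4), all the triples $bb'a'$ with $a'\in C_m$ are then good, and so are all the triples $abb'$ with $a\in C_m$.

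**Step 4: Completion.** The induction shows that every database shorter than $N$ is good. For finite $N$, (R2) then applies to the spanning databases of length $N$. *Q.E.D.*

### *Proof of Theorem 1*

If (ii) holds, the Remark gives Concatenation, and $p(c^L)=\hat p(c)$ gives noncollinearity. Moreover, $q(X)=q(X^L)=p(X^L)$ for every $X\in C^*$. Thus $p$ determines $q$ on all of $C^*$, and uniqueness follows from Theorem 3.

Assume (i), and define $\bar p(X)=p(X^L)$ for $X\in C^*$. By Concatenation, $\bar p$ extends $p$. It suffices to prove that $\bar p$ satisfies Concatenation on $C^*$, because Theorem 3 with $N=\infty$ then gives (ii).

**Step 1: Large Databases as Cases.** Regard $C^*_L$ as a new set of cases, and assign to a sequence $(D_1,\dots,D_k)$ of such cases the belief $p(D_1\cdots D_k)$. This assignment is noncollinear and satisfies Concatenation. By Theorem 3, there is $R:C^*_L\times C^*_L\to\mathbb R_{++}$ such that $p(D_1\cdots D_k)$ is the weighted average of the $p(D_i)$ with consecutive weight ratios $R(D_i,D_{i+1})$. We claim that, for $D,E,F\in C^*_L$,

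$$R(D,EF)=R(D,E)\big(1+R(E,F)\big),\qquad \frac1{R(DE,F)}=\frac1{R(E,F)}\Big(1+\frac1{R(D,E)}\Big).\tag{5}$$

Choose $G\in C^*_L$ with $p(G)$ outside the affine hull of $p(D)$ and $p(EF)$. Take an affine function that equals 1 at $p(G)$ and 0 on that hull. Its value at $p(GDEF)$ is

$$\frac1{1+R(G,D)(1+t)}.$$

Here $t=R(D,EF)$ if we compute with the sequence $(G,D,EF)$, and $t=R(D,E)(1+R(E,F))$ if we compute with $(G,D,E,F)$. This proves the first identity. The second follows in the same way from $(DE,F,G)$ and $(D,E,F,G)$, with $p(G)$ outside the affine hull of $p(DE)$ and $p(F)$.

Put $\lambda(D,E)=1/(1+R(D,E))$ and $\kappa(D,E)=1-\lambda(D,E)$. Then $p(DE)=\lambda(D,E)p(D)+\kappa(D,E)p(E)$, and (5) gives

$$\lambda(D,EF)=\lambda(D,E)\lambda(DE,F),\qquad \kappa(DE,F)=\kappa(E,F)\kappa(D,EF).\tag{6}$$

**Step 2: The Contribution of a Short Database.** For $U,W\in C^*_{2L}$ and $X\in C^*$, define a vector in $\mathbb R^n$ by

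$$\begin{aligned}v(U,X,W)&=\lambda(UX,W)p(UX)-\lambda(U,XW)p(U)\\&=\kappa(U,XW)p(XW)-\kappa(UX,W)p(W).\end{aligned}\tag{7}$$

The two expressions agree because the cuts $UX|W$ and $U|XW$ both yield $p(UXW)$.

Write $U=U_1U_2$ and $W=W_1W_2$, with all four parts in $C^*_L$. By (6),

$$\begin{aligned}v(U,X,W)&=\lambda(U_1,U_2XW)\left[\frac{p(UX)}{\lambda(U_1,U_2X)}-\frac{p(U)}{\lambda(U_1,U_2)}\right]\\&=\kappa(UXW_1,W_2)\left[\frac{p(XW)}{\kappa(XW_1,W_2)}-\frac{p(W)}{\kappa(W_1,W_2)}\right].\end{aligned}$$

The first bracket does not involve $W$, and the second does not involve $U$. Hence, for fixed $X$, the vectors $v(U,X,W)$ are all positive multiples of one another.

**Step 3: Completion.** The first line of (7) telescopes:

$$v(U,XY,W)=v(U,X,YW)+v(UX,Y,W).\tag{8}$$

If $X\in C^*_L$, expanding $p(UX)$ in (7) and using (6) gives

$$v(U,X,W)=\lambda(UX,W)\kappa(U,X)p(X).$$

For an arbitrary $X\in C^*$, the vector $v(U,X^L,W)$ is therefore a positive multiple of $\bar p(X)$. By (8) and Step 2, it is also a sum of $L$ positive multiples of $v(U,X,W)$. So $v(U,X,W)$ is always a positive multiple of $\bar p(X)$.

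Equation (8) now reads $\bar p(XY)=\alpha\bar p(X)+\alpha'\bar p(Y)$ with $\alpha,\alpha'>0$. Summing coordinates gives $\alpha+\alpha'=1$. *Q.E.D.*

### *Proof of Corollary 2*

Under (c), $w_j=s(c_j)/s(c_1)$, which gives (1) and (a). The uniqueness of $\rho$ determines $s$ up to a positive factor. Clearly (a) implies (b).

Assume (b). For $D=(c_1,\dots,c_r)\in C^*$, put

$$H(D)=\rho(c_1,c_2)\cdots\rho(c_{r-1},c_r)\rho(c_r,c_1).$$

Let $D=c_1X\in C^*_L$ with $r\ge2$, and scale the weights so that the first case of $X$ has weight 1. Then $c_1$ has weight $1/\rho(c_1,c_2)$ in $c_1X$ and weight $H(D)/\rho(c_1,c_2)$ in $Xc_1$. If $H(D)\ne1$, the equality $q(c_1X)=q(Xc_1)$ forces $\hat p(c_1)=q(X)=p(D)$. Both $H$ and $p$ are unchanged by rotation of $D$, so every case of $D$ then has belief $p(D)$. Hence $H(D)=1$ for all nonconstant $D\in C^*_L$.

Given any $D\in C^*$, choose a nonconstant $E\in C^*_L$ with the same first case. Then $1=H(DE)=H(D)H(E)=H(D)$. Fix a case $o$ and set $s(c)=\rho(o,c)$. The equality $H(ocd)=H(od)$ gives $s(c)\rho(c,d)=s(d)$. *Q.E.D.*

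### *Proof of Theorem 4*

Under Invariance, apply the strong law of large numbers to the numerator and the denominator of (1). Assume henceforth that Invariance fails, so that $\rho$ is not of the form $s(d)/s(c)$.

**Step 1: Some Case Has a Large Share.** The following claim reflects the concentration of weight near the extremum of a random walk, familiar from Sinai (1982) and Golosov (1984). We give a direct proof.

CLAIM: *There is $\delta>0$ such that, for every $r$, the weights of $D_r$ satisfy $\max_jw_j\ge\delta\sum_jw_j$ with probability at least $1/2$.*

PROOF: Put $S_j=\log w_j$ and $\gamma=\sum_{c,d}\mu(c)\mu(d)\log\rho(c,d)$. Reading a database backward preserves its distribution and replaces $\rho$ by $\rho'(c,d)=1/\rho(d,c)$. This changes $\gamma$ to $-\gamma$, and $\rho'$ is not of the form $s(d)/s(c)$ either.

If $\gamma<0$, the strong law, applied separately to the odd and the even increments, gives $S_j/j\to\gamma$ almost surely. Hence $\sum_{j=1}^\infty w_j<\infty$ almost surely, and the claim follows from $w_1=1$. The case $\gamma>0$ follows by reversal.

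Let $\gamma=0$. Define

$$g(c)=\sum_d\mu(d)\log\rho(c,d),\qquad\eta(c,d)=\log\rho(c,d)+g(d)-g(c),$$

$$h(c)=\sum_d\mu(d)\eta(c,d)^2,\qquad\sigma^2=\sum_c\mu(c)h(c).$$

Then $\sum_d\mu(d)\eta(c,d)=0$ for every $c$. Also $\sigma^2>0$, since otherwise $\rho(c,d)=e^{-g(d)}/e^{-g(c)}$. Condition on $c_1$. Both

$$Y_j=\sum_{i<j}\eta(c_i,c_{i+1})=S_j+g(c_j)-g(c_1)\qquad\text{and}\qquad Y_j^2+h(c_j)-\sigma^2j$$

are martingales.

Let $\beta\ge1$ bound $|\eta|$ and $2|g|$. For $u,y>0$, let $\tau$ be the first $j$ with $Y_j\notin[-y,u]$. The stopped martingale $Y_{\tau\wedge j}$ has mean zero and lies in $[-y-\beta,u+\beta]$, so its second moment is at most $(u+\beta)(y+\beta)$. Since $0\le h\le\beta^2$, optional stopping gives

$$\sigma^2\,\mathbb E(\tau-1)\le2(u+\beta)(y+\beta),\qquad\Pr(Y_\tau<-y)\le\frac{u+\beta}{y}.$$

For $x,k\ge1$, take $u=x+\beta$ and $y=\sqrt k$. If $S_j\le x$ for all $j\le k$, then $\tau>k$ or $Y_\tau<-y$. By Markov's inequality, there is a constant $K$, independent of $x$, $k$, and $c_1$, such that

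$$\Pr\Big(\max_{j\le k}S_j\le x\ \Big|\ c_1\Big)\le\frac{Kx}{\sqrt k}.$$

Increase $K$ so that the same bound holds for $\rho'$.

Let $S^*=\max_{i\le r}S_i$. Given $c_j$, the cases before and after position $j$ are independent. Hence

$$\Pr(S^*-S_j\le x)\le\frac{K^2x^2}{\sqrt{j(r-j+1)}}.$$

We have $\sum_{j\le r}[j(r-j+1)]^{-1/2}\le4$, and $e^{-z}\le\sum_{x=1}^\infty e^{1-x}1_{\{z\le x\}}$ for $z\ge0$. Therefore

$$\mathbb E\,\frac{\sum_jw_j}{\max_jw_j}=\sum_{j\le r}\mathbb E\,e^{-(S^*-S_j)}\le4K^2\sum_{x=1}^\infty x^2e^{1-x}.$$

This bound is finite and independent of $r$, so Markov's inequality completes the proof. *Q.E.D.*

**Step 2: Inserting Three Cases.** Suppose that the lower limit in the theorem is zero. By compactness, there is $m\in\Delta(\Omega)$ such that $p(D_{r+3})\to m$ in probability along a subsequence of $r$.

Let $G_r\subset C^r$ be the event in the Claim. For $D\in G_r$, let $J$ be the first position of maximal weight. For $Z\in C^3$, let $D[Z]$ be obtained by inserting $Z$ immediately after position $J$.

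Let $\theta\ge1$ bound $\rho$ and $1/\rho$. The insertion leaves the first $J$ weights unchanged, adds three weights of at most $\theta^3w_J$ each, and multiplies the later weights by at most $\theta^5$. The total weight of $D[Z]$ is therefore at most $Tw_J$, where $T=3\theta^3+\theta^5/\delta$.

A database has at most $T$ positions whose share of the total weight is at least $1/T$. Since $D$ can be recovered from $D[Z]$ and $J$, the map $D\mapsto D[Z]$ is at most $T$-to-one on $G_r$. The probability of $D[Z]$ is at least $(\min_c\mu(c))^3$ times that of $D$. Consequently, for every $\varepsilon>0$,

$$\Pr\Big(D_r\in G_r,\ \max_{Z\in C^3}\|p(D_r[Z])-m\|>\varepsilon\Big)\le\frac{T|C|^3}{(\min_c\mu(c))^3}\Pr\big(\|p(D_{r+3})-m\|>\varepsilon\big).$$

The right side tends to zero along the subsequence, while $\Pr(D_r\in G_r)\ge1/2$. We can thus select a sequence of databases $D\in G_r$ along which $p(D[Z])\to m$ for all $Z\in C^3$ simultaneously.

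**Step 3: Completion.** Put $e(d)=\hat p(d)-m$. For the selected databases, the vectors

$$\sum_{j\le J}\frac{w_j}{w_J}e(c_j)\qquad\text{and}\qquad\sum_{j>J}\frac{w_j}{w_J}e(c_j)$$

are bounded. Pass to a subsequence along which they converge, to $A$ and $B$ respectively, and along which $c_J$ is a fixed case $c$.

Inserting $c$ after position $J$ transforms the second sum by a map $f$, and inserting $dc$ transforms it by a map $f_d$, where

$$f(y)=\rho(c,c)\big(e(c)+y\big),\qquad f_d(y)=\rho(c,d)e(d)+\rho(c,d)\rho(d,c)\big(e(c)+y\big).$$

The total weight of $D[Z]$ is at most $Tw_J$, and $p(D[Z])-m\to0$. Taking $Z=ccc$, $cdc$, and $dcc$, we obtain, for every $d\in C$,

$$A+f^3(B)=A+f(f_d(B))=A+f_d(f(B))=0,$$

where powers denote iteration. Since $f$ is injective, $f_d$ and $f^2$ agree both at $B$ and at $f(B)$.

Suppose that $f(B)\ne B$. The map $f_d-f^2$ has the form $y\mapsto\alpha y+z$ with $\alpha$ a scalar. It vanishes at two points, and so it vanishes identically. Evaluating at $y=-e(c)$ gives $\rho(c,d)e(d)=\rho(c,c)e(c)$. Thus every $e(d)$ is a multiple of $e(c)$.

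Suppose instead that $f(B)=B$. Then $e(c)$ is a multiple of $B$, and $f_d(B)=B$ shows that every $e(d)$ is a multiple of $B$.

Either way, the beliefs $\hat p(d)$ lie on one line through $m$, contrary to noncollinearity. *Q.E.D.*

### *Proof of Corollary 5*

The closure of the range of $p$ contains every $\mu$ of full support, so $p$ is noncollinear. Beliefs are bounded, so their convergence in probability to a constant makes their variance tend to zero. By Theorem 4, $p$ satisfies Invariance and

$$\sum_c\mu(c)s(c)\hat p(c)=\Big(\sum_c\mu(c)s(c)\Big)\mu$$

for all $\mu$ of full support. By continuity, the identity holds for all $\mu$. Point masses show that $\hat p(c)$ is the point mass at $c$. The uniform distribution then shows that $s$ is constant. *Q.E.D.*

### *Sharpness of Theorem 3*

Let $C=\{a,b,c\}$, with affinely independent beliefs $\hat p(a),\hat p(b),\hat p(c)$, and let $q$ correspond to $\rho\equiv1$.

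First let $N\ge5$ be finite. Set $p=q$ except at $ab^{N-1}$, where the belief is moved slightly along the line through $\hat p(a)$ and $\hat p(b)$. The two parts of each cut of $ab^{N-1}$ have distinct beliefs on this line, so (3) still holds with $\lambda\in(0,1)$. The shorter databases force $\rho\equiv1$, and (2) fails at $ab^{N-1}$.

Next let $N=4$. Define $q'$ like $q$, but with $\rho(b,b)=1+\varepsilon$. Set $p=q'$ on

$$abb,\quad bbc,\quad abbc,\quad cabb,\quad bbca,$$

and $p=q$ on all other databases of length at most four. On every part of a cut of the five listed databases, $p$ agrees with $q'$, so these cuts satisfy (3) with $\lambda\in(0,1)$.

The only other cuts affected are those that pair $abb$ with $a$ or $b$, or pair $bbc$ with $b$ or $c$, in either order. In each of them, one endpoint of a nondegenerate segment has moved along the line of that segment. For small $\varepsilon>0$, (3) therefore continues to hold with $\lambda\in(0,1)$.

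The databases of length two force $\rho(a,b)=\rho(c,b)=1$. Then $p(abb)$ requires $\rho(b,b)=1+\varepsilon$, while $p(cbb)$ requires $\rho(b,b)=1$. No $\rho$ represents $p$ even on the databases of length at most three.
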